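\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\re}{{\mathbb R}}
\newcommand{\co}{{\mathbb C}}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bg}{{\boldsymbol \gamma}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem*{problemAE}{Problem AE}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{Elliptic polytopes and the approximation\\ of smooth norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
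\maketitle

\begin{abstract}
An elliptic polytope is the convex hull of finitely many ellipses centred at the origin.
We ask how many ellipses are needed to approximate a symmetric convex body $K\subset\re^d$
with relative error~$\eps$. For bodies with real-analytic boundary the answer has the exact order
$\eps^{-\frac{d-2}{2}-\frac1m}$. Here $m$ is the largest number such that, at every boundary point,
some centred ellipse lying in~$K$ has contact of order at least~$m$ with the boundary.
We show that $m$ is either infinite or an even integer not exceeding $d+1$, and that all these values occur.
Thus analytic bodies in dimension~$d\ge2$ have exactly $\lfloor (d+3)/2\rfloor$ possible rates,
while for ordinary polytopes they have only one.
The same formula holds for $C^\infty$ bodies of positive curvature, except that for $m=\infty$
the upper bound loses an arbitrarily small power of~$\eps$.
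Each finite value of~$m$ is attained on an open set of such bodies when $d>m(m+2)/2$.

\medskip
\noindent\textbf{AMS 2020} {\em Mathematics Subject Classification: 52A27, 52A21, 41A25, 53A15, 14P10}
\end{abstract}

\section{Introduction}\label{sec_intro}

Convex hulls of concentric ellipses serve as unit balls of invariant norms of linear operators.
Mejstrik and Protasov~\cite{MP} named these sets \emph{elliptic polytopes} and studied how to
decide whether one more ellipse is redundant. An ellipse takes only twice as much storage as a
point, but it can follow the boundary of a convex body along a whole arc.
One may therefore hope that elliptic polytopes approximate norms at a better rate than ordinary ones.
We determine, for smooth norms, when this is so and how large the gain is.

In what follows $d\ge2$, a \emph{body} is a compact convex set $K=-K\subset\re^d$ with nonempty interior,
and an \emph{ellipse} is a set
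$$
E(\ba,\bb)\ =\ \{\ba\cos s+\bb\sin s\ |\ s\in\re\},\qquad \ba,\bb\in\re^d .
$$
Segments $[-\ba,\ba]$ are included.

\begin{defi}\label{d.N}
For a body $K$ and $\eps\in(0,1)$, let $N(K,\eps)$ be the least number $N$ for which there are
ellipses $E_1,\ldots,E_N$ with
$$
(1-\eps)K\ \subset\ {\rm co}\,\{E_1,\ldots,E_N\}\ \subset\ K .
$$
\end{defi}

\subsection{Motivation}

\subsubsection*{Application 1. Real norms given by complex functionals}

The support function of ${\rm co}\,\{E(\ba_j,\bb_j)\ |\ j\le N\}$ is $\max_j|(\bv_j,\bx)|$,
where $\bv_j=\ba_j+i\bb_j$. Hence, if $K$ is the dual unit ball of a norm on~$\re^d$, then
$N(K,\eps)$ is the least number of vectors $\bv_j\in\co^d$ such that
\begin{equation}\label{eq.functionals}
(1-\eps)\|\bx\|\ \le\ \max_j|(\bv_j,\bx)|\ \le\ \|\bx\|,\qquad \bx\in\re^d .
\end{equation}
So our question is how much is saved by measuring a real norm with complex functionals instead of real ones.

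\subsubsection*{Application 2. Lyapunov functions}

Algorithms for the joint spectral radius~\cite{GP,MP} construct Lyapunov functions of linear
switching systems from polytopes and elliptic polytopes. Evaluating an elliptic polytope norm is a conic
programme with one cone for each ellipse. Thus $N(K,\eps)$ measures the cost of replacing a given
Lyapunov norm by one of this form.

\subsection{The statement of the problem}

We call a body $K$ \emph{smooth} if its norm is $C^\infty$ outside the origin and the Gaussian curvature is
positive on a dense subset of~$\partial K$. We call it \emph{analytic} if its norm is real-analytic
outside the origin. An analytic body is smooth: its curvature is an analytic function on the
connected manifold~$\partial K$, and it is positive at a point farthest from the origin.
We consider the following problem (\emph{approximation by ellipses}).

\begin{problemAE}
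For a smooth body $K\subset\re^d$, find the order of growth of $N(K,\eps)$ as $\eps\to0$.
Which orders are possible in a given dimension?
\end{problemAE}

\subsection{Possible approaches}

For ordinary polytopes the answer is classical. By the results of Dudley~\cite{Du} and of Bronshtein and
Ivanov~\cite{BI}, $O(\eps^{-(d-1)/2})$ vertices suffice for every body. This order is exact for all
smooth bodies, and their shape affects only the constant; see Gruber~\cite{Gr} and the survey~\cite{PSW}.
Approximation of a planar body by a single ellipse has also been studied, see for example~\cite{Bo}.
We know of no earlier work on Problem~AE. The paper~\cite{MP} deals with approximate tests for the
inclusion of one ellipse in a given elliptic polytope, which is a different question.

Counting dimensions suggests that curves should lower the exponent from $\frac{d-1}2$ to $\frac{d-2}2$.
This is correct for the Euclidean ball but fails in general. A finer guess is to use the ellipses
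that osculate $\partial K$ to the highest order. This fails too, because such ellipses usually leave~$K$.
What matters is the contact of the ellipses lying entirely in~$K$, and this is not a local property of the
boundary. In particular, the best ellipse need not depend continuously on the point of contact.
This is the main difficulty in assembling an economical family of ellipses.

We use two known groups of ideas. The first is the Monge--Cayley--Salmon theorem: a surface having a
line of sufficiently high contact at each point is ruled. Landsberg~\cite[Theorem~3]{La} extended it to
all dimensions, and Uljarevi\'c~\cite{Ul} treated smooth families of more general curves by considering
the volume they sweep out. Our Theorem~\ref{th.gap} is a statement of this type for centred ellipses.
It has the sharp threshold and does not assume that a smooth family exists.
The second is the Vitushkin--Ivanov method of counting the cells of a grid that meet a set, together with
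Yomdin's method of replacing smooth functions by polynomials; see~\cite{YC}.

\subsection{The main results and the structure of the paper}

In Section~\ref{sec_prelim} we define the \emph{contact index} $m=m(K)$ of a smooth body.
At each boundary point one takes the highest order of contact of an ellipse lying in~$K$,
and then one takes the minimum over the boundary. In Section~\ref{sec_gap} we prove that
\begin{equation}\label{eq.list}
m\ \in\ \bigl\{2,\,4,\,\ldots,\,2\lfloor\tfrac{d+1}2\rfloor\bigr\}\cup\{\infty\}.
\end{equation}

Section~\ref{sec_rate} contains the main result, Theorem~\ref{th.rate}:
\begin{equation}\label{eq.rate}
N(K,\eps)\ \asymp\ \eps^{-\frac{d-2}{2}-\frac1m}\qquad(\eps\to0).
\end{equation}
It holds for all smooth bodies with $m<\infty$ and for all analytic bodies, with $1/\infty=0$.
For a smooth nonanalytic body with $m=\infty$ we obtain it up to a factor $\eps^{-\eta}$, for every $\eta>0$.

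In Section~\ref{sec_examples} we show that every value in~\eqref{eq.list} is attained by an analytic body
of positive curvature (Theorem~\ref{th.all}). So the list of exponents is complete in every dimension.
The gain over ordinary polytopes is not confined to bodies with symmetries: if $d>m(m+2)/2$, then
the finite value $m$ is attained on an open set of smooth bodies (Theorem~\ref{th.stable}).

In Section~\ref{sec_low} we treat low dimensions. In the plane, no smooth body except an ellipse
admits a gain in order. For analytic bodies in $\re^3$ the rates are $\eps^{-1}$, $\eps^{-3/4}$ and
$\eps^{-1/2}$, and the last one characterises ellipsoids.
Section~\ref{sec_appl} returns to the applications.

\section{Preliminary facts and notation}\label{sec_prelim}

We write $|\bx|$ for the Euclidean norm, $\|\bx\|$ for the norm with unit ball~$K$, and
$$
F(\bx)=\|\bx\|^2 .
$$
The letters $c,C$ denote positive constants that may change from line to line.
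They may depend on $K$ but not on~$\eps$.
The relation $f\asymp g$ means that $cg\le f\le Cg$ for all small~$\eps$.

Let $K$ be smooth. With a pair of vectors $\ba,\bb$ we associate
$$
\bg(s)=\ba\cos s+\bb\sin s,\qquad h(s)=1-F(\bg(s)).
$$
The inclusion $E(\ba,\bb)\subset K$ means that $h\ge0$. The pairs with this property form a compact set.
If in addition $\ba\in\partial K$, then the order of the zero of $h$ at $s=0$ is called
the \emph{order of contact} of the ellipse at~$\ba$. It is even or infinite.

\begin{defi}\label{d.index}
For $\bx\in\partial K$, let $\kappa(\bx)$ be the largest order of contact at $\bx$ of an ellipse
$E(\bx,\bb)\subset K$. The contact index of $K$ is
$$
m(K)\ =\ \min_{\bx\in\partial K}\kappa(\bx).
$$
\end{defi}

The largest order exists, because the vectors $\bb$ giving contact of order at least~$l$ form a
decreasing sequence of compact sets as $l$ grows. The choice $\bb=0$ shows that $\kappa\ge2$.
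For any $\bx\ne0$ we put $\kappa(\bx)=\kappa(\bx/\|\bx\|)$.

\begin{lma}\label{l.compact}
Let $\bx_0\in\partial K$ and $\kappa(\bx_0)\le m<\infty$.
\begin{itemize}
\item[(a)] There are $c>0$ and a neighbourhood $U\subset\re^d$ of $\bx_0$ such that
$\max_{0\le j\le m}|h^{(j)}(0)|\ge c$ whenever $\ba\in U$ and $E(\ba,\bb)\subset K$.
In particular, $\kappa\le m$ on $U\cap\partial K$.
\item[(b)] The inequality $\kappa(\bx_0)\le m$ remains true for every smooth body whose squared norm is
close enough to $F$ in $C^m(S^{d-1})$.
\end{itemize}
\end{lma}

\begin{proof}
If either assertion fails, take a sequence of offending pairs $(\ba,\bb)$ and pass to a convergent subsequence.
The limit is an ellipse $E(\bx_0,\bb)\subset K$ with $h(0)=\dots=h^{(m)}(0)=0$.
This contradicts $\kappa(\bx_0)\le m$.
\end{proof}

Suppose $E(\bx,\bb)\subset K$ has contact of order at least~$4$ at $\bx$.
By Euler's identity $(\nabla F(\bx),\bx)=2$, the equations $h'(0)=h''(0)=0$ read
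\begin{equation}\label{eq.second}
(\nabla F(\bx),\bb)=0,\qquad (F''(\bx)\bb,\bb)=2 .
\end{equation}
So $\bb$ is a tangent vector and $|\bb|\ge c$. The angle between $\bx$ and the tangent hyperplane at~$\bx$ is
bounded below on $\partial K$. Hence
\begin{equation}\label{eq.nondeg}
{\rm dist}\,(\bb,\re\bx)\ \ge\ c .
\end{equation}
In particular the ellipse is nondegenerate. A nondegenerate ellipse is the set $\{q=1\}$ for a positive
definite quadratic form $q$ on its plane. It lies in $K$ if and only if $q\ge F$ on this plane, and
$h(s)=(q-F)(\bg(s))$. Since $q-F$ is homogeneous, we obtain the following test.

\begin{lma}\label{l.form}
Let $m\ge4$ and $\bx\ne0$. Then $\kappa(\bx)\ge m$ if and only if there are a vector $\bv\notin\re\bx$ and
a quadratic form $q$ on ${\rm span}\,\{\bx,\bv\}$ such that $q\ge F$ on this plane and
$(q-F)(\bx+t\bv)=O(t^m)$ as $t\to0$.
\end{lma}

By a \emph{tame} set we mean a globally subanalytic set; see~\cite{DM} for the following facts.
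Semialgebraic sets and boundaries of analytic bodies are tame, and so is every set defined from tame sets by a
first-order formula. A map with a tame graph, defined on an open set, is continuous on an open dense subset of it.
A nonempty tame set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$. The number of connected
components of $X\cap\Lambda$ is bounded as $\Lambda$ runs over all affine subspaces.

We also need a quantitative version, which follows from the cylindrical decomposition~\cite[Chapter~11]{BPR}.
Suppose a set is defined by a first-order formula with at most $l$ variables, free or bound, involving at most
$l$ real polynomials of degree at most $D\ge2$. Then it has at most $D^{C(l)}$ connected components.

\section{The possible values of the contact index}\label{sec_gap}

\begin{thm}\label{th.gap}
If $K\subset\re^d$ is smooth and $m(K)$ is finite, then $m(K)\le d+1$.
If $K$ is analytic, then $m(K)=\infty$ if and only if $\partial K$ is a union of ellipses.
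\end{thm}

\begin{proof}
Let $m=m(K)<\infty$. By Lemma~\ref{l.compact} the set $\{\kappa=m\}$ is open in $\partial K$, and it is nonempty.
Consider the functions $h_j(\ba,\bb)=h^{(j)}(0)$ on the manifold $M=\partial K\times\re^d$; here $h_0\equiv0$.
For $J\subset\{1,\ldots,m-1\}$, let $M_J\subset M$ be the set where the functions $h_j$, $j\in J$,
vanish and have linearly independent differentials. This is a smooth submanifold.
By Sard's theorem, some $\bx\in\partial K$ with $\kappa(\bx)=m$ is a regular value of all
the projections $M_J\to\partial K$.

Take $E(\bx,\bb)\subset K$ with contact of order exactly~$m$, and let $\bg,h$ correspond to this pair.
Choose a maximal $J$ for which the differentials $dh_j$, $j\in J$, are independent at $(\bx,\bb)$.
Then $(\bx,\bb)\in M_J$. The tangent space of $M_J$ at this point is annihilated by all of
$dh_0,\ldots,dh_{m-1}$, and it projects onto the tangent space of $\partial K$.
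Pick vectors $(\ba_i,\bb_i)$, $i=1,\ldots,d-1$, in it such that the $\ba_i$ form a basis of the
tangent space of $\partial K$ at~$\bx$. Put $\bg_i(s)=\ba_i\cos s+\bb_i\sin s$.
The number $dh_j(\ba_i,\bb_i)$ is the $j$th derivative of $-(\nabla F(\bg(s)),\bg_i(s))$ at zero. Therefore
\begin{equation}\label{eq.variation}
(\nabla F(\bg(s)),\bg_i(s))=O(s^m),\qquad i=1,\ldots,d-1 .
\end{equation}
For small $s$ the vectors $\bg_1,\ldots,\bg_{d-1},\bg$ form a basis of $\re^d$, so
$\bg'=\sum_i\lambda_i\bg_i+\mu\bg$ with smooth coefficients.
Take the scalar product with $\nabla F(\bg)$. By~\eqref{eq.variation} and Euler's identity,
$$
-h'(s)\ =\ 2\mu(s)F(\bg(s))+O(s^m).
$$
Hence $\mu$ has a zero of order exactly $m-1$ at $s=0$. The same is then true of
$$
\det(\bg_1,\ldots,\bg_{d-1},\bg')\ =\ \mu\,\det(\bg_1,\ldots,\bg_{d-1},\bg).
$$
Each column on the left is linear in $(\cos s,\sin s)$. After division by $\cos^d s$,
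the left-hand side becomes a nonzero polynomial in $\tan s$ of degree at most~$d$. Thus $m-1\le d$.

Now let $K$ be analytic. An ellipse with contact of infinite order is nondegenerate, so its
function $h$ is analytic on $\re$ and vanishes identically. This means that the ellipse lies in $\partial K$.
The converse is clear.
\end{proof}

\section{The rate of approximation}\label{sec_rate}

\begin{thm}\label{th.rate}
Let $K\subset\re^d$ be a smooth body and $m=m(K)$.
\begin{itemize}
\item[(a)] If $m<\infty$, then $N(K,\eps)\asymp\eps^{-\frac{d-2}2-\frac1m}$.
\item[(b)] If $m=\infty$ and $K$ is analytic, then $N(K,\eps)\asymp\eps^{-\frac{d-2}2}$.
\item[(c)] If $m=\infty$, then for every $\eta>0$ and all small $\eps$,
$$c\,\eps^{-\frac{d-2}2}\ \le\ N(K,\eps)\ \le\ C_\eta\,\eps^{-\frac{d-2}2-\eta}.$$
\end{itemize}
\end{thm}

The exponent has a simple meaning. An ellipse with contact of order $m$ stays $\eps$-close to
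$\partial K$ along an arc of length about $\eps^{1/m}$. This arc takes care of a tube of
width $\sqrt\eps$ on the boundary. The theorem says that the number of tubes needed is of the order
of the reciprocal of their area.

\subsection{The lower bound}

Choose $\bx_0\in\partial K$ with positive curvature and $\kappa(\bx_0)=m$. This is possible because
$\{\kappa=m\}$ is open and nonempty. Let $U$ be a small ball about $\bx_0$, taken as in Lemma~\ref{l.compact}(a) if
$m<\infty$. For $\bx\in\partial K$, let $f_\bx$ be the linear functional with $f_\bx(\bx)=\max_Kf_\bx=1$.
Since the curvature is positive, there is a neighbourhood $V\subset\partial K$ of $\bx_0$ such that,
for $\bx\in V$ and small $\eps$, the cap $\{\bw\in K\ |\ f_\bx(\bw)\ge1-\eps\}$ lies in $U$ and within
distance $C\sqrt\eps$ of~$\bx$.

Let $E_1,\ldots,E_N$ be as in Definition~\ref{d.N}. Each of these caps meets some $E_i$, and
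$F\ge1-2\eps$ on the cap. So $V$ is covered by the $C\sqrt\eps$-neighbourhoods of the sets
$$
E_i'\ =\ E_i\cap U\cap\{F\ge1-2\eps\}.
$$
We claim that $E_i'$ is covered by at most $C$ arcs of length at most $C\eps^{1/m}$.
For $m=\infty$ this is trivial, so let $m<\infty$ and let $\bg$ parametrise~$E_i$.
Divide $[0,2\pi]$ into equal intervals $I$ of a small length depending only on~$K$ and $U$.
Suppose $\bg(s_0)\in U$ for some $s_0\in I$. Then $\bg$ stays away from the origin on $I$, so the derivatives
of $h$ up to order $m+1$ are uniformly bounded there. Lemma~\ref{l.compact}(a), applied to the pair
$(\bg(s_0),\bg'(s_0))$, gives $j\le m$ such that $|h^{(j)}|\ge c/2$ on all of~$I$.

If $j=0$, then $h>2\eps$ on $I$. If $j\ge1$, then by Rolle's theorem the set $\{s\in I\ |\ h(s)\le2\eps\}$
consists of at most $j+1$ intervals. Let $\ell$ be the length of one of them. The $j$th finite difference of $h$
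on it, with step $\ell/j$, has modulus at least $(c/2)(\ell/j)^j$ and at most $2^{j+1}\eps$.
Hence $\ell\le C\eps^{1/j}\le C\eps^{1/m}$, which proves the claim.

As $\eps^{1/m}\ge\sqrt\eps$, the $(d-1)$-dimensional set $V$ is covered by
$CN\eps^{\frac1m-\frac12}$ balls of radius $C\sqrt\eps$. Therefore
$N\eps^{\frac1m-\frac12}\ge c\,\eps^{-\frac{d-1}2}$. This gives all the lower bounds in Theorem~\ref{th.rate}.

\subsection{Covering a cube by tubes of prescribed directions}

The central projection onto a facet of a cube turns arcs of ellipses into segments.
So we are given a segment at each point of the facet, and we must choose few of them that together
pass near every point. The next proposition does this without any bound on the derivatives of the
direction field. It is essential that the complexity $B$ is added to $L^{-1}$ and does not multiply it.

\begin{prop}\label{p.cover}
Let $Q=[-1,1]^n$, let $\Omega$ be an open dense subset of the interior of~$Q$, and let
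$\be:\Omega\to S^{n-1}$ be a continuous map with a tame graph $\Gamma\subset\re^{2n}$.
Suppose that each of the sets $\Gamma$ and $\Gamma_0=\overline\Gamma\setminus\Gamma$ meets every affine subspace
in at most $B$ connected components. Then for $0<\delta\le L\le1$ there is a set $Y\subset\Omega$ with
$$
|Y|\ \le\ C(n)\,(L^{-1}+B)\,\delta^{-(n-1)}
$$
such that every point of $Q$ is within distance $\delta$ of a segment $[\by,\,\by+L\be(\by)]$, $\by\in Y$.
\end{prop}

\begin{proof}
In this proof the constants depend only on $n$.

\emph{Step 1. A family of dimension $n-1$ suffices.}
Cut $Q$ into boxes of diameter less than $L$ by at most $C/L$ hyperplanes $H$ of the form $\{y_i={\rm const}\}$.
Put
$$
\Gamma_H=\Gamma\cap(H\times\re^n),\qquad W=\Gamma_0\cup\bigcup_H\Gamma_H .
$$
We show that each $\bz\in\Omega$ lies on a segment $[\by,\by+L\be]$ with $(\by,\be)\in W$.
This is clear if $\bz$ belongs to some $H$. Otherwise let $G$ be the intersection of $\Omega$ with
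the open box containing~$\bz$. Consider the maps $\Phi_t(\by)=\by+t\be(\by)$ and the set
$$
\Sigma=\{(\by,t)\in G\times[0,L]\ |\ \Phi_t(\by)=\bz\}.
$$
Suppose $\Sigma$ is compact. Take an open set $G'$ with $\overline{G'}\subset G$ and $\Sigma\subset G'\times[0,L]$.
The Brouwer degree $\deg(\Phi_t,G',\bz)$ is then defined and independent of $t$. It equals $1$ for $t=0$.
It equals $0$ for $t=L$, since $|\by-\bz|<L$ on $G$. This is a contradiction.

Thus $\Sigma$ is not compact, although it is closed in $G\times[0,L]$. So it contains a sequence $(\by_k,t_k)$
with $\by_k\to\by\in\partial G$, $t_k\to t$ and $\be(\by_k)\to\be$. Then $\bz=\by+t\be$ and
$(\by,\be)\in\overline\Gamma$. If $\by\notin\Omega$, then $(\by,\be)\in\Gamma_0$.
If $\by\in\Omega$, then $\by$ lies on some $H$ and $\be=\be(\by)$, so $(\by,\be)\in\Gamma_H$.

\emph{Step 2. Counting cells.}
Cut $\re^{2n}$ into closed cells by the hyperplanes
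$$
y_i\in\theta_i+\delta\,\mathbb Z,\qquad e_i\in\theta_i'+(\delta/L)\,\mathbb Z,\qquad i=1,\ldots,n.
$$
Call a nonempty intersection of such hyperplanes a \emph{flat}; the whole space also counts as a flat.
The set $W$ is tame of dimension at most $n-1$, so its projection onto any $n$ coordinates has measure zero.
Hence we can choose the shifts $\theta_i,\theta_i'$ so that no flat of codimension at least $n$ meets~$W$, and so that
no $H\times\re^n$ is one of the cutting hyperplanes.

Let $X$ be one of the sets $\Gamma_0,\Gamma_H$, and let $b_0$ denote the number of connected components. Then
\begin{equation}\label{eq.cells}
\#\{\text{cells meeting }X\}\ \le\ 4^n\sum_{\text{flats }\Lambda}b_0(X\cap\Lambda).
\end{equation}
Indeed, in a cell meeting $X$ take a face of least dimension that meets $X$, and let $\Lambda$ be its affine hull.
The relative boundary of this face misses $X$, so its relative interior contains a whole component
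of $X\cap\Lambda$. The flat and the component determine the face, and a face belongs to at most $4^n$ cells.

Consider the flats of codimension $k$ that meet $[-1,1]^{2n}$ and fix exactly $j$ of the coordinates~$e_i$.
There are at most $CL^j\delta^{-k}$ of them. So by~\eqref{eq.cells} the set $\Gamma_0$ meets at most
$CB\delta^{-(n-1)}$ cells.

Now let $X=\Gamma_H$. If a flat with $k=n-1$ and $j=0$ meets $\Gamma_H$, then together with $H$ it fixes
all the coordinates of $\by$. Since $\Gamma$ is a graph, the intersection is a single point.
These flats contribute at most $C\delta^{-(n-1)}$ to~\eqref{eq.cells}.
The remaining flats with $k\le n-1$ have $j\ge1$ or $k\le n-2$. Since $\delta\le L$, there are at most
$CL\delta^{-(n-1)}$ of them, and each contributes at most $B$.
Thus $\Gamma_H$ meets at most $C(1+BL)\delta^{-(n-1)}$ cells.
Summing over $H$, we see that $W$ meets at most $C(L^{-1}+B)\delta^{-(n-1)}$ cells.

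\emph{Step 3. The choice of $Y$.}
Since $W\subset\overline\Gamma$, for each cell meeting $W$ we can choose a point $(\by,\be(\by))\in\Gamma$
within distance $\delta$ of that cell. Let $Y$ consist of these $\by$.
For each $(\by',\be')\in W$ there is $\by\in Y$ with $|\by-\by'|\le C\delta$ and $|\be(\by)-\be'|\le C\delta/L$.
The two corresponding segments of length $L$ are $C\delta$-close.
By Step~1, every point of $\Omega$, and hence of $Q$, is within $C\delta$ of a chosen segment.
It remains to replace $\delta$ by $\delta/C$.
\end{proof}

\subsection{The upper bound}

We first record the usual passage from nets to approximations.

\begin{lma}\label{l.net}
Let $K$ be smooth and let $X\subset K$ be compact. Suppose that for each $\bx\in\partial K$ there is $\bw\in X$ with
$\|\bw\|\ge1-\eps$ and $\bigl|\,\bw/\|\bw\|-\bx\,\bigr|\le\sqrt\eps$, where $\eps$ is small.
Then $(1-C\eps)K\subset{\rm co}\,X$.
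\end{lma}

\begin{proof}
Since $\partial K$ is a compact $C^2$ hypersurface, $f_\bx(\bx')\ge1-C|\bx-\bx'|^2$ for all $\bx,\bx'\in\partial K$.
Hence $\max_Xf_\bx\ge(1-\eps)(1-C\eps)$ for every $\bx\in\partial K$. It remains to compare the support functions.
\end{proof}

For $m=2$ the upper bound follows by taking the segments $[-\bx,\bx]$ with $\bx$ in a
$\sqrt\eps$-net of $\partial K$. We now prove that
\begin{equation}\label{eq.upper}
N(K,\eps)\le C\eps^{-\frac{d-2}2-\frac1m}\qquad\text{for every even integer $m$ with }4\le m\le m(K).
\end{equation}
This gives the remaining upper bounds in (a) and (c). Put
$$
n=d-1,\qquad L=\eps^{1/m},\qquad\delta=\sqrt\eps .
$$
We work with the facet of $[-1,1]^d$ consisting of the points $\hat\by=(1,\by)$, $\by\in Q=[-1,1]^n$.
The other facets are treated in the same way.

\subsubsection*{A good direction at every point}

Let $\by\in Q$ and $\bx=\hat\by/\|\hat\by\|$. Take $E(\bx,\bb)\subset K$ with contact of order at least $m$, and write
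\begin{equation}\label{eq.direction}
\bb-b_1\hat\by=(0,\rho\,\be),\qquad |\be|=1,\quad\rho>0 .
\end{equation}
By~\eqref{eq.nondeg} we have $\rho\ge c$. For small $t\ge0$ the point
$$
(1,\by+t\be)\ =\ \|\hat\by\|\Bigl(1-\frac{tb_1}\rho\Bigr)\bx+\frac t\rho\,\bb
$$
is a positive multiple of $\bg(s)$ with $|s|\le Ct$. By Taylor's formula, $h(s)\le C|s|^m$.
All the constants are independent of~$\by$. Hence there is $C_1$ such that, for $0\le t\le L$, the ray through
$(1,\by+t\be)$ contains a point of $E(\bx,\bb)$ at which $F\ge1-C_1\eps$.

\subsubsection*{A choice of directions of low complexity}

Let $\chi$ be a nondecreasing $C^\infty$ function that is constant near $0$ and satisfies $\chi(u)=u$ for $u\ge\frac12$.
Then $\chi\circ F\in C^\infty(\re^d)$. Let $R=\max_K|\bx|$.
By Jackson's theorem, a $C^\infty$ function on a cube is uniformly approximated by polynomials of degree $D$
with error $O(D^{-l})$ for every~$l$. So for each fixed $\eta>0$ there is a polynomial $p$ of degree
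at most $D$, where $2\le D\le C_\eta\eps^{-\eta}$, such that $|p-\chi\circ F|\le\eps$ on $[-2R,2R]^d$.

For $\by\in Q$, let $S(\by)$ be the set of $\be\in S^{n-1}$ for which there are $\ba,\bb$ with $|\ba|,|\bb|\le R$ such that
\begin{itemize}
\item[(i)] $p\le1+\eps$ on $E(\ba,\bb)$;
\item[(ii)] for each $t\in[0,L]$, the closed ray through $(1,\by+t\be)$ contains a point of $E(\ba,\bb)$ at which
$p\ge1-(C_1+1)\eps$.
\end{itemize}
This set is compact, and we have just seen that it is nonempty. Let $\be(\by)$ be its lexicographically least element.
The map $\be(\cdot)$ is semialgebraic. Let $\Omega$ be the largest open subset of the interior of $Q$ on which it is
continuous; this set is dense in $Q$.

The sets $\Gamma$ and $\Gamma_0$ of Proposition~\ref{p.cover}, and their sections by affine subspaces, are defined by
first-order formulas with polynomials of degree at most~$D$. The numbers of variables and of polynomials
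in these formulas are bounded in terms of~$d$. So the proposition applies with $B=D^{C(d)}$.
Choosing $\eta=1/(mC(d))$, we get $B\le C/L$. Thus the set $Y$ has at most $CL^{-1}\delta^{-(d-2)}$ elements.

\subsubsection*{The elliptic polytope}

For each facet and each $\by\in Y$ take an ellipse satisfying (i) and (ii) with $\be=\be(\by)$.
For small $\eps$, condition (i) gives $F\le1+2\eps$ on this ellipse, and at the points in (ii) we have $F\ge1-(C_1+2)\eps$.
Multiply all these ellipses by $(1+2\eps)^{-1/2}$ and let $X\subset K$ be their union.
The map $\bw\mapsto\bw/\|\bw\|$ is Lipschitz on $\{|\bw|\ge1\}$.
So $X$ satisfies the hypothesis of Lemma~\ref{l.net} with $C\eps$ in place of~$\eps$. Therefore
$$
N(K,C\eps)\ \le\ CL^{-1}\delta^{-(d-2)}\ =\ C\eps^{-\frac{d-2}2-\frac1m},
$$
which proves~\eqref{eq.upper}.

\subsubsection*{Analytic bodies of infinite index}

It remains to prove the upper bound in (b). By Theorem~\ref{th.gap}, each $\bx=\hat\by/\|\hat\by\|$ lies on an
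ellipse $E(\bx,\bb)\subset\partial K$. Now let $S(\by)$ be the set of directions $\be$ obtained from all such
ellipses by~\eqref{eq.direction}. It is nonempty, and it is compact by~\eqref{eq.nondeg}.
Its lexicographically least element $\be(\by)$ has a tame graph, and it does not depend on~$\eps$.
Proposition~\ref{p.cover} therefore applies with a constant $B$, with $L=1$ and with $\delta=\sqrt\eps$.
The ellipse corresponding to $\by$ lies in $\partial K$ and meets every ray through a point $(1,\by+t\be(\by))$.
Lemma~\ref{l.net} gives $N(K,C\eps)\le C\delta^{-(d-2)}$. Theorem~\ref{th.rate} is proved. \qed

\section{Bodies with a prescribed rate}\label{sec_examples}

To have index at least $m$, a body must contain an ellipse of high contact at every boundary point.
It is not evident that this can happen unless the boundary is a union of ellipses.
The next theorem shows that Theorem~\ref{th.gap} is the only restriction.

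\begin{thm}\label{th.all}
Let $d\ge2$, and let $m$ be either $\infty$ or an even integer with $2\le m\le d+1$.
Then there is an analytic body $K\subset\re^d$ of everywhere positive curvature with $m(K)=m$.
\end{thm}

We reduce the construction to a question about lines and polynomials. Take an orthogonal decomposition
$\re^d=V_0\oplus V_1\oplus\dots\oplus V_r$ with $\dim V_0=1$, and write $\bx=(\bx_0,\ldots,\bx_r)$ accordingly.
For $\bx\ne0$ put
$$
\alpha(\bx)=\frac{(|\bx_1|^2,\ldots,|\bx_r|^2)}{|\bx|^2}.
$$
This is a point of the simplex $\Delta=\{\alpha\in\re^r\ |\ \alpha_i\ge0,\ \sum\alpha_i\le1\}$.
Let $\Delta_0$ be the facet of $\Delta$ on which $\sum\alpha_i=1$. For a polynomial $g$ on $\re^r$ define
$$
F_g(\bx)\ =\ |\bx|^2\bigl(1+\tau\,g(\alpha(\bx))\bigr).
$$
We fix $\tau>0$ so small that $F_g$ has a positive definite Hessian on the unit sphere.
Then $F_g$ is the squared norm of an analytic body of positive curvature.

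Let $\bx,\bv$ be unit vectors with $\bv_0=0$ and $\bv_i\perp\bx_i$ for all $i$.
Put $\alpha=\alpha(\bx)$ and $\beta=\alpha(\bv)\in\Delta_0$. Then
\begin{equation}\label{eq.segment}
F_g(\bx\cos s+\bv\sin s)\ =\ 1+\tau\,g\bigl(\alpha+(\beta-\alpha)\sin^2s\bigr).
\end{equation}

\begin{lma}\label{l.simplex}
Let $k\ge2$. For the body with squared norm $F_g$ the following holds.
\begin{itemize}
\item[(a)] Let $\dim V_i\ge2$ for $i\ge1$, let $|\bx|=1$ and $\alpha=\alpha(\bx)$. Suppose that for some $\beta\in\Delta_0$ we have
$g(\alpha+u(\beta-\alpha))=g_0+g_1u+g_ku^k$ with $g_k\le0$. Then $\kappa(\bx)\ge2k$.
\item[(b)] Suppose that $u\mapsto g(u\beta)$ has degree exactly $k$ for every $\beta\in\Delta_0$.
Then $\kappa(\bx)\le2k$ for a unit vector $\bx\in V_0$.
\end{itemize}
\end{lma}

\begin{proof}
(a) Choose $\bv_i\perp\bx_i$ with $|\bv_i|^2=\beta_i$ for $i\ge1$, and $\bv_0=0$.
The expression $1+\tau g_0+\tau g_1\sin^2s$ is the value of a quadratic form $q$ at $\bx\cos s+\bv\sin s$.
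By~\eqref{eq.segment}, $q-F_g=-\tau g_k\sin^{2k}s\ge0$ at this point. Apply Lemma~\ref{l.form}.

(b) Each plane through $\bx$ is spanned by $\bx$ and a unit vector $\bv$ with $\bv_0=0$.
By~\eqref{eq.segment}, for any quadratic form $q$ on this plane,
\begin{equation}\label{eq.apex}
(q-F_g)(\bx\cos s+\bv\sin s)=c_0+c_1\sin s\cos s+c_2\sin^2s-\tau g(\beta\sin^2s).
\end{equation}
If this is $O(s^2)$, then $c_1=0$. It is then a polynomial of degree exactly $k$ in $\sin^2s$,
so its zero at $s=0$ has order at most $2k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.all}]
For $m=\infty$ take the Euclidean ball. For $m=2$ take $r=1$ and $g(\alpha)=\alpha^2$.
If the expression~\eqref{eq.apex} is $O(s^4)$, then it equals $-\tau\sin^4s$, so the inequality $q\ge F_g$ fails.
Hence $\kappa=2$ on $V_0\setminus\{0\}$.

Let $m=2k$, where $4\le 2k\le d+1$. Take $r=k-1$. Since $d\ge1+2r$, we can arrange that $\dim V_i\ge2$ for $i\ge1$.
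Introduce on $\re^r$ the linear coordinates
$$
\xi_1=\alpha_1+\dots+\alpha_r,\qquad\xi_j=\alpha_j-\alpha_1\quad(2\le j\le k-1),
$$
and the polynomial
$$
G\ =\ \sum_{j=2}^{k-1}\xi_j\,\xi_1^{\,j-1}\ -\ \xi_1^{\,k}.
$$
Let $e$ be a vector with $\xi$-coordinates $(1,e_2,\ldots,e_{k-1})$. Then $G(\alpha+ue)$ is a polynomial in $u$ of degree $k$
with leading coefficient $-1$. For $2\le i\le k-1$, its coefficient of $u^i$ is
$$
e_i+\sum_{j=i+1}^{k-1}\Bigl[\tbinom{j-1}{i-1}\,e_j\,\xi_1^{\,j-i}+\tbinom{j-1}{i}\,\xi_j\,\xi_1^{\,j-1-i}\Bigr]
-\tbinom ki\,\xi_1^{\,k-i}.
$$
Setting these coefficients to zero gives a triangular linear system for $e_2,\ldots,e_{k-1}$.
Its solution $e(\alpha)$ is continuous in $\alpha$, and $e(0)$ has $\xi$-coordinates $(1,0,\ldots,0)$.
In the original coordinates, $e(0)=(\frac1r,\ldots,\frac1r)$. So for a small $\rho>0$ all the original coordinates of
$e(\rho\alpha)$ are positive for every $\alpha\in\Delta$.

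Put $g(\alpha)=G(\rho\alpha)$. For $\alpha\in\Delta$, the point
$\beta=\alpha+(1-\sum_i\alpha_i)\,e(\rho\alpha)$ belongs to $\Delta_0$. It satisfies the hypothesis of
Lemma~\ref{l.simplex}(a) with $g_k=-\rho^k(1-\sum_i\alpha_i)^k$. Thus $\kappa\ge2k$ everywhere.
For every $\beta\in\Delta_0$ the polynomial $g(u\beta)$ has the leading term $-\rho^ku^k$.
So Lemma~\ref{l.simplex}(b) gives $\kappa\le2k$ on $V_0\setminus\{0\}$, and the index is $2k$.
\end{proof}

These bodies have many symmetries. In higher dimensions the same rates survive all small perturbations.

\begin{thm}\label{th.stable}
Let $m=2$ and $d\ge2$, or let $m\ge4$ be even and $d>m(m+2)/2$. There is an analytic body in $\re^d$ of positive
curvature, with squared norm $F_0$, such that every smooth body $K$ whose squared norm is close enough to $F_0$
in $C^m(S^{d-1})$ has index $m$. For all these bodies $N(K,\eps)\asymp\eps^{-\frac{d-2}2-\frac1m}$.
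\end{thm}

We prove this theorem in the Appendix.

\section{Problem AE in low dimensions}\label{sec_low}

\subsection{\texorpdfstring{The dimension $d=2$}{The dimension d=2}}

\begin{prop}
If a smooth body $K\subset\re^2$ is not bounded by an ellipse, then $N(K,\eps)\asymp\eps^{-1/2}$.
\end{prop}

\begin{proof}
If $m(K)\ge4$, then by Lemma~\ref{l.form} the third derivative of $t\mapsto F(1,t)$ vanishes everywhere,
so $F$ is a quadratic form. Otherwise $m(K)=2$, and Theorem~\ref{th.rate} applies.
\end{proof}

\subsection{\texorpdfstring{The dimension $d=3$}{The dimension d=3}}

\begin{prop}
For an analytic body $K\subset\re^3$, the order of $N(K,\eps)$ is $\eps^{-1}$, $\eps^{-3/4}$ or $\eps^{-1/2}$.
The last case occurs if and only if $K$ is an ellipsoid.
\end{prop}

\begin{proof}
By Theorems~\ref{th.gap} and~\ref{th.rate}, we need only show that $F$ is a quadratic form when
$\partial K$ is a union of ellipses. In this case $F$ is quadratic on infinitely many planes through the origin.
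We first find one quadratic form $q$ on $\re^3$ that agrees with $F$ on infinitely many of them.

If infinitely many of the planes contain a common vector $\bx_0\ne0$, take $q(\bx)=\frac12(F''(\bx_0)\bx,\bx)$.
Otherwise we can choose inductively an infinite sequence of the planes, no three of which share a line.
The first three are the coordinate planes in some basis, so a quadratic form $q$ agrees with $F$ on all three.
Every further plane meets them in three distinct lines. Two binary quadratic forms that agree on three lines
coincide, so $q=F$ on this plane as well.

Thus $F-q$ vanishes on an infinite sequence of planes. Almost every great circle meets their union in an infinite set,
and the analytic function $F-q$ vanishes on such a circle. Hence $F=q$.
\end{proof}

\begin{ex}
All three rates occur in one family of bodies of revolution. Let
$$
K_\tau=\Bigl\{\bx\in\re^3\ \Big|\ |\bx|^2+\tau\,\frac{(x_1^2+x_2^2)^2}{|\bx|^2}\le1\Bigr\}
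$$
with $|\tau|$ small. For $\tau\ne0$ these are the bodies constructed for $m=2$ and $m=4$ in the proof of Theorem~\ref{th.all}.
So $N(K_\tau,\eps)$ has order $\eps^{-1}$ for $\tau>0$, order $\eps^{-1/2}$ for $\tau=0$, and order $\eps^{-3/4}$ for $\tau<0$.
For ordinary polytopes the order is $\eps^{-1}$ in all three cases.
\end{ex}

\section{Applications}\label{sec_appl}

\subsection{The number of complex functionals}

Let the dual unit ball $K$ of a norm be smooth. By Theorem~\ref{th.rate}, complex functionals
in~\eqref{eq.functionals} improve on the order $\eps^{-(d-1)/2}$ of real ones exactly when $m(K)\ge4$.
If they improve it at all, then they do so by a factor of order at least $\eps^{-1/4}$, and never by more than $\eps^{-1/2}$.

Both extremes occur among familiar bodies. If $K$ is the unit ball of $\ell_p^d$ with an even integer $p\ge4$,
then~\eqref{eq.second} has no solution at $\bx=(1,0,\ldots,0)$. So $m(K)=2$ and there is no gain in order.
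If $K$ is the unit ball of an analytic complex norm on $\co^{d/2}=\re^d$, then $\partial K$ is the union of the circles
$E(\bx,i\bx)$, and the gain is the largest possible.

\subsection{Lyapunov functions}

Let a family of matrices satisfy $AK\subset\lambda K$ for all its members $A$, where $0<\lambda<1$.
Take $\eps=(1-\lambda)/2$ and an elliptic polytope $P$ as in Definition~\ref{d.N}. Then
$AP\subset\frac{2\lambda}{1+\lambda}P$, so the norm with unit ball $P$ is a Lyapunov function of the switching system.
If $K$ is analytic, or smooth of finite index, then $P$ can be taken with at most
$C(1-\lambda)^{-\frac{d-2}2-\frac1{m(K)}}$ ellipses, where $C$ depends only on~$K$.
This is only an upper bound, since the system may have simpler Lyapunov functions far from the given one.

\begin{rmk}
Two points remain open. We do not know whether the factor $\eps^{-\eta}$ in Theorem~\ref{th.rate}(c) can be removed.
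We also do not know the least dimension in which a given index $m\ge4$ is stable in the sense of Theorem~\ref{th.stable}.
\end{rmk}

\appendix
\section{Appendix}

\subsection*{Proof of Theorem~\ref{th.stable}}

For $m=2$, apply Lemma~\ref{l.compact}(b) to the body from Theorem~\ref{th.all}.
Let $m=2k\ge4$. We use the notation of Section~\ref{sec_examples} with $r=2k$.
Since $d\ge1+2k(k+1)$, we can arrange that $\dim V_i\ge k+1$ for $i\ge1$.
To produce an ellipse of high contact after a perturbation, we remove the even Taylor coefficients by the
implicit function theorem and the odd ones by the Borsuk--Ulam theorem.

\subsubsection*{The unperturbed body}

On $\re^k$ consider the polynomial
$$
G(p)\ =\ \sum_{j=2}^{k-1}(p_j-p_k)\,p_1\cdots p_{j-1}\ -\ p_1\cdots p_k .
$$
It is affine in each variable separately. For $e=(1,e_2,\ldots,e_{k-1},1)$ we have
$$
G(ue)\ =\ \sum_{j=2}^{k-1}(e_j-1)\,e_1\cdots e_{j-1}\,u^j\ -\ e_1\cdots e_k\,u^k .
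$$
At $e=(1,\ldots,1)$ the coefficients of $u^2,\ldots,u^{k-1}$ vanish, and their Jacobian matrix with respect to
$e_2,\ldots,e_{k-1}$ is the identity. By the implicit function theorem, for each small $p$ there is a vector $e(p)$
of this form, with positive entries, at which the coefficients of $u^2,\ldots,u^{k-1}$ in $G(p+ue)$ vanish
and have an invertible Jacobian matrix. The coefficient of $u^k$ is $-e_1\cdots e_k<0$.
For $k=2$ there are no unknowns and no equations, here and below, and $e=(1,1)$.

Write $\alpha=(p,p')\in\re^k\times\re^k$. Fix $\rho>0$ so small that $e(\rho p)$ is defined for all $\alpha\in\Delta$, and put
$$
g^*(\alpha)=G(\rho p)+G(\rho p'),\qquad F^*=F_{g^*}.
$$

\begin{lma}\label{l.stable}
If the squared norm $F$ of a smooth body is close enough to $F^*$ in $C^m(S^{d-1})$, then its index is at least $m$.
\end{lma}

\begin{proof}
Since the sphere is compact, it suffices to fix a unit vector $\bx^*$ and to prove that
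$\kappa(\bx)\ge m$ for all pairs $(F,\bx)$ close to $(F^*,\bx^*)$.

Choose an index $i$ with $\bx_i^*\ne0$, taking $i=0$ if $\bx_0^*\ne0$.
The two groups of variables $p,p'$ play the same role, so we may assume that $i\notin\{1,\ldots,k\}$.
Put $\mu=|\bx_i^*|^2$, $\alpha=\alpha(\bx^*)=(p,p')$ and $e^*=e(\rho p)$.
For each $j\ge1$ fix a linear isometric embedding $T_j:\re^k\to V_j$ whose image is orthogonal to $\bx_j^*$.
For $e$ near $e^*$ and $\omega\in S^{k-1}$, define $\bv=\bv(e,\omega)$ by $\bv_0=0$, $\bv_i=0$ and
$$
\bv_j=\Bigl(|\bx_j^*|^2+\frac{\mu\,e_j}{e_1+\dots+e_k}\Bigr)^{1/2}T_j\omega\quad(1\le j\le k),
$$
$$
\bv_j=|\bx_j^*|\,T_j\omega\quad(j>k,\ j\ne i).
$$
This is a unit vector. It is smooth in $e$ and odd in $\omega$, and $\bv_j\perp\bx_j^*$ for all $j$.
On passing from $\alpha$ to $\beta=\alpha(\bv)$, the vector $p$ changes by $\mu e/(e_1+\dots+e_k)$,
and $p'$ changes in at most one coordinate. So the term $G(\rho p')$ is affine on the segment $[\alpha,\beta]$. Consequently
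$$
g^*(\alpha+u(\beta-\alpha))=\sum_{j=0}^kg_j(e)\,u^j,
$$
where $g_2,\ldots,g_{k-1}$ vanish at $e^*$ and have an invertible Jacobian matrix there, and $g_k(e^*)<0$.

Let $c_l=c_l(F,\bx,e,\omega)$ be the coefficient of $t^l$ in the Taylor expansion of $F(\bx+t\bv(e,\omega))$.
Replacing $\omega$ by $-\omega$ multiplies $c_l$ by $(-1)^l$. By~\eqref{eq.segment} and homogeneity,
$$
F^*(\bx^*+t\bv)=(1+\tau g_0)(1+t^2)+\tau g_1t^2+\tau\sum_{j=2}^kg_j(e)\,\frac{t^{2j}}{(1+t^2)^{j-1}} .
$$
So at $(F^*,\bx^*)$ the vector $(c_4,c_6,\ldots,c_{m-2})$ does not depend on $\omega$, and it is obtained from
$(g_2,\ldots,g_{k-1})$ by a fixed invertible triangular matrix.
Apply the implicit function theorem, uniformly in $\omega\in S^{k-1}$. For $(F,\bx)$ near $(F^*,\bx^*)$, the system
$$
c_4=c_6=\dots=c_{m-2}=0
$$
has a unique solution $e=e_\omega$ in a fixed neighbourhood of $e^*$. It is continuous in $\omega$, and it tends to $e^*$
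uniformly as $(F,\bx)\to(F^*,\bx^*)$. By uniqueness, $e_{-\omega}=e_\omega$.

After the substitution $e=e_\omega$, the coefficients $c_3,c_5,\ldots,c_{m-1}$ become $k-1$ continuous odd functions on $S^{k-1}$.
By the Borsuk--Ulam theorem they have a common zero. For the corresponding vector $\bv$ we have $c_3=c_4=\dots=c_{m-1}=0$.
Define a quadratic form on ${\rm span}\,\{\bx,\bv\}$ by $q(a\bx+b\bv)=c_0a^2+c_1ab+c_2b^2$, and put
$$
\psi(s)=(q-F)(\bx\cos s+\bv\sin s).
$$
This function is $\pi$-periodic and $\psi(s)=O(s^m)$. As $(F,\bx)\to(F^*,\bx^*)$, it converges in $C^m$ to the function
$-\tau g_k(e^*)\sin^ms$, whichever zero $\omega$ has been chosen. Hence, for $(F,\bx)$ close enough to $(F^*,\bx^*)$,
we have $\psi^{(m)}>0$ on a fixed neighbourhood of $0$ and $\psi>0$ on the rest of $[-\frac\pi2,\frac\pi2]$.
Since $m$ is even, Taylor's formula gives $\psi\ge0$ everywhere. By Lemma~\ref{l.form}, $\kappa(\bx)\ge m$.
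\end{proof}

\subsubsection*{Fixing the index}

Put $g(\alpha)=g^*(\alpha)-\sigma(\alpha_1+\dots+\alpha_{2k})^k$ and $F_0=F_g$, with the same $\tau$ as for $F^*$.
For a small $\sigma>0$, the function $F_0$ has a positive definite Hessian and lies in the interior of the neighbourhood of $F^*$
given by Lemma~\ref{l.stable}. For $\beta=(p,p')\in\Delta_0$, the coefficient of $u^k$ in $g(u\beta)$ is
$$
-\rho^k\,(p_1\cdots p_k+p_1'\cdots p_k')-\sigma\ <\ 0 .
$$
By Lemma~\ref{l.simplex}(b), $\kappa\le m$ on $V_0\setminus\{0\}$. By Lemma~\ref{l.compact}(b), this remains true for all squared norms near $F_0$.
So all smooth bodies with squared norm near $F_0$ have index exactly $m$, and Theorem~\ref{th.rate}(a) gives their rate. \qed

\end{document}
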